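# A Short Proof of Stability for Incremental Policy Iteration with a Fixed Prediction Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability theorem of Meng, Wang and Zhao for incremental policy iteration. The setting is that of their proofs: a compact state set, a fixed prediction model, exact policy evaluation, a detectable stage cost, a bound on the initial cost, and a sufficiently large discount factor. One averaging argument replaces two successive Lyapunov analyses and yields an explicit $\mathcal{KL}$ estimate. Under their printed discount condition, every iterate stabilizes the model. Under a weaker condition, any prescribed accuracy is reached on the model after an explicit number of iterations. The same estimate covers the plant, with a residual that depends on the model error. An example shows that this residual cannot be removed, so the original statement is false if read as promising arbitrary accuracy on the plant.

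## I. Introduction

Policy iteration (PI) solves an optimal control problem by alternately evaluating and improving a feedback law. When the cost is discounted, a policy can have finite cost without being stabilizing. This makes PI easier to initialize, but the stability of the later iterates then needs a proof.

Meng, Wang and Zhao [1] study this question for incremental policy iteration (IPI), in which PI runs on an identified model of an unknown plant. Their main result [1, Theorem 2] asserts robust $\mathcal{KL}$ stability after finitely many iterations. The closest earlier result is due to de Brusse, Granzotto, Postoyan and Nešić [2, Theorem 3], who treat an exact model. That work builds on the detectability framework of [3], [4]. More recent work covers value iteration with a stopping rule [5] and optimal controllers with quadratic costs under plant–model mismatch [6].

The proofs in [1] and [2] follow the same route. A Lyapunov analysis of the optimal closed loop gives a first $\mathcal{KL}$ estimate. This is inserted into a near-optimality bound, which feeds a second Lyapunov analysis, from which a second $\mathcal{KL}$ estimate is extracted. *How much of this chain does the theorem need?*

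On a compact state set, the first analysis can be omitted and the second reduces to summing one inequality. The contributions are as follows.

1. We prove the stability theorem from the classical improvement property of PI and an elementary averaging argument. The proof uses no optimal policy, invariant sublevel set, or comparison lemma of the kind in [7]. It invokes no result of [1] or [2].
2. For the model closed loop, which is the system actually treated in the proof of [1, Theorem 2], we obtain a stronger conclusion. Under the printed discount condition, no iterations and no residual are needed. The same proof handles the weaker condition of [2].
3. For the plant, we obtain an explicit residual. If the optimal value function of the model is continuous, the residual tends to zero as the iteration count grows and the model error shrinks. Arbitrary accuracy at a fixed model error, which the wording of [1] suggests, is disproved by an example.

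## II. Preliminaries

### A. Notations

The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. The state set $\Omega\subset\mathbb R^{n_x}$ is compact. A continuous function $\sigma:\Omega\to\mathbb R_{\ge0}$ measures the distance to the attractor. We put $\Delta:=\max_\Omega\sigma$ and exclude the trivial case $\Delta=0$. For a bounded function $F:\Omega\to\mathbb R$, let

$$\omega_F(\varepsilon):=\sup\{F(x)-F(y):x,y\in\Omega,\ \|x-y\|\le\varepsilon\}.$$

This number is finite, and $\omega_F(0)=0$. If $F$ is continuous, then $\omega_F(\varepsilon)\to0$ as $\varepsilon\to0$.

### B. Model and cost function

The plant is

$$x_{k+1}=f(x_k,u_k),\qquad u_k\in\mathcal U(x_k)\neq\emptyset. \tag{1}$$

Fix a stage cost $\ell\ge0$ and a discount factor $\gamma\in(0,1)$. Dependence on $\gamma$ is omitted from the notation. The cost of an admissible input sequence $\mathbf u$ from $x_0=x$ is

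$$J(x,\mathbf u):=\sum_{k=0}^\infty\gamma^k\ell(x_k,u_k), \tag{2}$$

and $V^\star(x):=\inf_{\mathbf u}J(x,\mathbf u)$.

The identified one-step predictor, written $\hat\phi(1,x,u)$ in [1], is denoted by $\hat f(x,u)$. Both $f$ and $\hat f$ map admissible pairs into $\Omega$, and on these pairs

$$\|f(x,u)-\hat f(x,u)\|\le\varepsilon_{\mathrm{IME}}. \tag{3}$$

Replacing $f$ by $\hat f$ defines model trajectories $(\hat x_k)$, their cost $\hat J$, and the optimal value $\hat V^\star$.

## III. Problem Formulation

### A. Incremental policy iteration

Start from an admissible policy $h^0$. For $i\ge0$, let $\hat V^i(x)$ be the model cost of $h^i$ from $x$, and set

$$Q^i(x,u):=\ell(x,u)+\gamma\hat V^i(\hat f(x,u)),\qquad H^{i+1}(x):=\operatorname*{arg\,min}_{u\in\mathcal U(x)}Q^i(x,u). \tag{4}$$

As in [1], the minimum is assumed to be attained, and $h^{i+1}$ is any selection of $H^{i+1}$. Since $\hat V^i(x)=Q^i(x,h^i(x))$, we have

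$$\ell(x,u)+\gamma\hat V^i(\hat f(x,u))\le\hat V^i(x)\quad\text{for all }u\in\{h^i(x)\}\cup H^{i+1}(x). \tag{5}$$

**Assumption 1.** There exist $\bar\alpha_V,\alpha_\Gamma\in\mathcal K_\infty$, a continuous nondecreasing function $\bar\alpha_W$ with $\bar\alpha_W(0)=0$, and a continuous function $\Gamma$ such that, for all $x\in\Omega$ and $u\in\mathcal U(x)$,

$$\hat V^0(x)\le\bar\alpha_V(\sigma(x)), \tag{6a}$$

$$\Gamma(\hat f(x,u))-\Gamma(x)\le\ell(x,u)-\alpha_\Gamma(\sigma(x)), \tag{6b}$$

$$0\le\Gamma(x)\le\bar\alpha_W(\sigma(x)). \tag{6c}$$

**Assumption 2.** For some $\gamma^\star\in(0,\gamma)$, one of the following holds:

- **(a)** $(1-\gamma^\star)\bar\alpha_V(s)\le\alpha_\Gamma(s)$ for all $s\ge0$;
- **(b)** $(1-\gamma^\star)\hat V^\star(x)\le\alpha_\Gamma(\sigma(x))$ for all $x\in\Omega$.

Case (a) is the condition that defines $\gamma^\star$ in [1, Proposition 3]. It implies (b), because $\hat V^\star\le\hat V^0$. Case (b) is the inequality used in [2] and in the proof of [1, Proposition 4]. We treat both.

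**Remark 1.** Conditions (6a), (6b) and (5) correspond to [1, Assumption 3]. Assumptions 1 and 2 of [1], which concern the optimal control of the plant, will not be needed. We have made explicit three conventions on which the proofs in [1] rely.

- The predictor is a fixed map of $(x,u)$, and its trajectories stay where the assumptions hold. Identification enters only through (3). The evolution of the least squares estimates is not analyzed here.
- The upper bound in (6c) holds. It is used in the proofs of [1, Propositions 3 and 4], and $\bar\alpha_W$ enters the statement of [1, Theorem 2] through $\bar\alpha_Y$.
- The approximator $W^i$ of [1] equals $\hat V^i$, also for $i=0$, as in the proof of [1, Proposition 4].

The last convention matters. For $f=\hat f=x$, $\ell=\sigma=|x|$, $\Gamma=0$ and $W^0=0$, the initial estimate of [1] would be $|x|$. Case (a) would then hold although no policy is stabilizing. □

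The closed loop at iteration $i$, with perturbation size $\varepsilon\ge0$, is

$$u_k\in\{h^i(x_k)\}\cup H^{i+1}(x_k),\qquad x_{k+1}\in\Omega,\qquad\|x_{k+1}-\hat f(x_k,u_k)\|\le\varepsilon. \tag{7}$$

This allows both choices of input that appear in [1, (8)]. For $\varepsilon=0$ it is the model closed loop. For $\varepsilon=\varepsilon_{\mathrm{IME}}$ it contains the plant closed loop.

### B. Study objectives

**Definition 1.** System (7) is *$\mathcal{KL}$-stable with residual $\delta\ge0$* if there is $\beta\in\mathcal{KL}$ such that every solution from $x_0\in\Omega$ satisfies

$$\sigma(x_k)\le\max\{\beta(\sigma(x_0),k),\delta\}\quad\text{for all }k\ge0. \tag{8}$$

Following [1], [2], define the $\mathcal K_\infty$ functions

$$\alpha_Y:=\frac{\gamma-\gamma^\star}{1-\gamma^\star}\,\alpha_\Gamma,\qquad\bar\alpha_Y:=\bar\alpha_V+\frac1\gamma\bar\alpha_W, \tag{9}$$

and note that $\alpha_Y\le\gamma\alpha_\Gamma$. Given $\delta>0$, [1, Theorem 2] asserts the existence of an integer

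$$i^\star\ge\frac1{\ln\gamma}\ln\frac{\alpha_Y\big(\bar\alpha_Y^{-1}(\alpha_\Gamma(\delta))\big)}{2(1-\gamma)\,\bar\alpha_V\big(\beta^\star(\alpha_\Gamma^{-1}(\bar\alpha_Y(\Delta)),0)\big)} \tag{10}$$

such that (8) holds for all $i\ge i^\star$. Here $\beta^\star$ is a $\mathcal{KL}$ bound for optimal model trajectories. In [1], $\Delta$ is introduced through the model error but is used as a bound on $\sigma(x)$, which is its meaning here and in [2].

The statement in [1] names the plant, whereas its proof ends with (8) for the model [1, (24)]. Our objective is a single estimate that covers both.

## IV. Main Results

### A. Near-optimality

We begin with the classical fact that PI improves at least as fast as value iteration [8]. A trajectory form of it also appears in [2, Theorem 1].

**Proposition 1.** Under (6a), $\hat V^{i+1}(x)\le\hat V^i(x)\le\bar\alpha_V(\sigma(x))$ for all $i\ge0$ and $x\in\Omega$. Every model trajectory $(\hat x_k)$ from $x$, with inputs $\mathbf u$, satisfies

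$$\hat V^i(x)\le\hat J(x,\mathbf u)+\gamma^i\bar\alpha_V(\sigma(\hat x_i)). \tag{11}$$

In particular,

$$0\le\hat V^i-\hat V^\star\le\gamma^i\bar\alpha_V(\Delta). \tag{12}$$

*Proof.* Apply (5) repeatedly along the model trajectory of $h^{i+1}$ and discard the nonnegative terminal term. Every partial sum of the series $\hat V^{i+1}(x)$ is then at most $\hat V^i(x)$. Together with (6a), this proves the first claim. Hence, for every $u\in\mathcal U(x)$,

$$\hat V^{i+1}(x)=Q^{i+1}(x,h^{i+1}(x))\le Q^i(x,h^{i+1}(x))\le Q^i(x,u).$$

Using this $i$ times along $(\hat x_k)$ gives

$$\hat V^i(x)\le\sum_{k<i}\gamma^k\ell(\hat x_k,u_k)+\gamma^i\hat V^0(\hat x_i),$$

which implies (11). For (12), bound $\sigma(\hat x_i)$ by $\Delta$ and take the infimum over $\mathbf u$. ∎

The next result is not used in the stability proof. It replaces [1, Theorem 1], whose model-error term is too small (Example 2).

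**Theorem 1.** Under (3) and (6a), for all $i\ge0$ and $x\in\Omega$,

$$\hat V^i(x)-V^\star(x)\le\gamma^i\bar\alpha_V(\Delta)+\frac{\gamma}{1-\gamma}\,\omega_{\hat V^\star}(\varepsilon_{\mathrm{IME}}). \tag{13}$$

If $(\hat x_k)$ is an optimal model trajectory from $x$, then $\Delta$ may be replaced by $\sigma(\hat x_i)$.

*Proof.* Write $\omega:=\omega_{\hat V^\star}(\varepsilon_{\mathrm{IME}})$. For every admissible $u$,

$$\hat V^\star(x)\le\ell(x,u)+\gamma\hat V^\star(\hat f(x,u))\le\ell(x,u)+\gamma\hat V^\star(f(x,u))+\gamma\omega.$$

Iterate along any plant trajectory. Since $\hat V^\star$ is bounded, we obtain $\hat V^\star\le V^\star+\gamma\omega/(1-\gamma)$. Now apply (12) or (11). ∎

### B. Robust stability

Define

$$\chi(c):=\alpha_\Gamma^{-1}\Big(\bar\alpha_Y\big(\alpha_Y^{-1}(c)\big)+\frac c\gamma\Big),\qquad\beta(s,k):=\chi\Big(\frac{2\bar\alpha_Y(s)}{k+1}\Big). \tag{14}$$

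Then $\chi\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$. Neither depends on $i$, $\varepsilon$ or $\delta$.

Averaging to find a time at which the state is small is a familiar device in predictive control and turnpike theory [3], [9]. Taking the *last* such time, at a level that depends on $k$, gives the whole $\mathcal{KL}$ estimate at once.

**Proposition 2.** Let $d\ge0$, and let nonnegative numbers $s_j,y_j$ satisfy

$$\alpha_\Gamma(s_j)\le y_j\le\bar\alpha_Y(s_j)\quad(0\le j\le k),\qquad\gamma(y_{j+1}-y_j)\le d-\alpha_Y(s_j)\quad(0\le j<k). \tag{15}$$

Then $s_k\le\max\{\beta(s_0,k),\chi(2d)\}$.

*Proof.* Put $c:=2\max\{\bar\alpha_Y(s_0)/(k+1),\,d\}$. Summing the second inequality in (15) and using $\alpha_Y(s_k)\le\gamma y_k$ gives

$$\sum_{j=0}^k\alpha_Y(s_j)\le\gamma y_0+kd\le(k+1)c.$$

So there is a last index $m\le k$ with $\alpha_Y(s_m)\le c$. If $m<k$, then $y_{m+1}\le y_m+c/\gamma$. For $m<j<k$ we have $\alpha_Y(s_j)>c\ge d$, so $y_{j+1}\le y_j$. In all cases,

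$$\alpha_\Gamma(s_k)\le y_k\le y_m+\frac c\gamma\le\bar\alpha_Y\big(\alpha_Y^{-1}(c)\big)+\frac c\gamma.$$

Thus $s_k\le\chi(c)$, which is the claim. ∎

We apply this to $Y^i:=\hat V^i+\Gamma/\gamma$. This is the function used in [1], [2], and its construction goes back to [3], [4].

**Theorem 2.** Let Assumptions 1 and 2 hold. Put $M:=0$ in case (a) and $M:=\bar\alpha_V(\Delta)$ in case (b). For all $i\ge0$ and $\varepsilon\ge0$, every solution of (7) satisfies, for all $k\ge0$,

$$\sigma(x_k)\le\max\{\beta(\sigma(x_0),k),\chi(2d_i)\},\qquad d_i:=(1-\gamma)\gamma^iM+\gamma\,\omega_{Y^i}(\varepsilon). \tag{16}$$

In particular, with $\beta$ from (14):

- **(i)** In case (a) with $\varepsilon=0$, (8) holds with $\delta=0$ for every $i\ge0$.
- **(ii)** In case (b) with $\varepsilon=0$, (8) holds for a given $\delta>0$ whenever

$$i\ge\frac1{\ln\gamma}\ln\frac{\chi^{-1}(\delta)}{2(1-\gamma)\bar\alpha_V(\Delta)}. \tag{17}$$

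- **(iii)** In either case, if $\hat V^\star$ is continuous, then for every $\delta>0$ there exist $i^\star$ and $\varepsilon^\star>0$ such that (8) holds for all $i\ge i^\star$ and $\varepsilon\le\varepsilon^\star$.

*Proof.* Let $x=x_j$ and $v=\hat f(x_j,u_j)$. Adding (5) and (6b) cancels the stage cost:

$$\alpha_\Gamma(\sigma(x))+\gamma Y^i(v)\le\hat V^i(x)+\Gamma(x)=\gamma Y^i(x)+(1-\gamma)\hat V^i(x). \tag{18}$$

Since $Y^i(v)\ge0$ and $\hat V^i+\Gamma\le Y^i$, this gives $\alpha_\Gamma(\sigma(x))\le Y^i(x)$. Proposition 1 and (6c) give $Y^i(x)\le\bar\alpha_Y(\sigma(x))$.

Next, combine Assumption 2 with $\hat V^i\le\bar\alpha_V(\sigma)$ in case (a), and with (12) in case (b). In both cases,

$$(1-\gamma)\hat V^i(x)\le\frac{1-\gamma}{1-\gamma^\star}\,\alpha_\Gamma(\sigma(x))+(1-\gamma)\gamma^iM. \tag{19}$$

Insert (19) into (18) and use $Y^i(x_{j+1})\le Y^i(v)+\omega_{Y^i}(\varepsilon)$. The result is

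$$\gamma\big(Y^i(x_{j+1})-Y^i(x_j)\big)\le d_i-\alpha_Y(\sigma(x_j)).$$

Proposition 2, with $s_j=\sigma(x_j)$ and $y_j=Y^i(x_j)$, now proves (16).

In (i), $d_i=0$. In (ii), condition (17) says that $\chi(2d_i)\le\delta$. For (iii), the function $Y^\star:=\hat V^\star+\Gamma/\gamma$ is continuous, and $0\le Y^i-Y^\star\le\gamma^i\bar\alpha_V(\Delta)$ by (12). Hence

$$d_i\le\gamma^i\bar\alpha_V(\Delta)+\gamma\,\omega_{Y^\star}(\varepsilon),$$

which tends to zero as $i\to\infty$ and $\varepsilon\to0$. ∎

**Remark 2 (Comparison with [1, Theorem 2]).** Under the printed condition (a), item (i) shows that every $i^\star\ge0$ satisfying (10) works for the model, whatever values $\delta$ and $\Delta$ take. It also shows that (a) forces the initial policy to stabilize the model. Only case (b) admits a nonstabilizing initial policy. In that case, any $i^\star\ge0$ satisfying both (10) and (17) gives the assertion of [1] for the model, and Example 3 shows that (10) alone is insufficient. For the plant, (16) gives (8) with residual $\chi(2d_i)$ under no further hypothesis. □

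**Remark 3 (Continuity).** The hypothesis of (iii) holds if $\mathcal U$ is independent of $x$ and both $\hat f$ and $\ell$ are Lipschitz in $x$, uniformly in $u$. Indeed, the optimal $N$-step model cost $\hat V_N$ is then an infimum of functions with a common Lipschitz constant. It converges uniformly to $\hat V^\star$, because $0\le\hat V^\star-\hat V_N\le\gamma^N\bar\alpha_V(\Delta)$. □

**Remark 4 (Optimal trajectories).** Along an optimal model trajectory, (5) holds with $\hat V^\star$ in place of $\hat V^i$, and so does (19) with $M=0$. The same proof therefore gives $\sigma(\hat x_k)\le\beta(\sigma(\hat x_0),k)$. When such a trajectory exists from $x$, the first term of (13) can thus be replaced by $\gamma^i\bar\alpha_V(\beta(\sigma(x),i))$. This recovers the state-dependent form of the bounds in [1], [2]. □

**Remark 5 (No invariant compact set).** Suppose that the model and the assumptions are given on all of $\mathbb R^{n_x}$ and that optimal model trajectories exist, as in [2]. Let $\varepsilon=0$, choose any $\delta,\Delta>0$, and let $\sigma(x_0)\le\Delta$. Put $R:=\beta(\Delta,0)$.

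By (11) and Remark 4, inequality (19) holds on $\{\sigma\le R\}$ with $M:=\bar\alpha_V(\beta(R,0))$. Take any $i$ with $\chi(2(1-\gamma)\gamma^iM)\le\min\{\delta,R\}$. If $\sigma(x_j)\le R$ for all $j<k$, then (15) holds. Proposition 2 gives both (8) at time $k$ and $\sigma(x_k)\le R$. By induction, (8) holds for all $k$. □

## V. Examples

Three scalar examples explain the places where our statements differ from those of [1]. In each, $\ell(x,u)=\sigma(x)=|x|$, $\Gamma=0$, $\bar\alpha_W=0$ and $\alpha_\Gamma(s)=s$. As in the theorems of [1], the quality of the model is described only by the error bound (3).

**Example 1 (The plant residual cannot be removed).** Let $\Omega=[-1,1]$, $\mathcal U=[-\frac12,\frac12]$ and $0<\varepsilon_{\mathrm{IME}}\le\frac12$. Take

$$\hat f(x,u)=u,\qquad f(x,u)=u+\varepsilon_{\mathrm{IME}},\qquad h^0=0.$$

Then $h^i=0$ and $\hat V^i=\hat V^\star=V^\star=|x|$ for all $i$. Assumptions 1–3 of [1] hold, and so does case (a), with $\bar\alpha_V(s)=s$. Yet the plant satisfies $x_k=\varepsilon_{\mathrm{IME}}$ for all $k\ge1$. Thus (8) fails at every iteration if $\delta<\varepsilon_{\mathrm{IME}}$.

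**Example 2 (Model errors accumulate).** Let $\Omega=[-1,1]$, $\mathcal U=\{0\}$, $\hat f=0.9x$ and $f=0.8x$, so that $\varepsilon_{\mathrm{IME}}=0.1$. Case (a) holds with $\bar\alpha_V(s)=10s$, $\gamma^\star=0.9$ and $\gamma=0.95$. For every $i$,

$$\hat V^i(1)-V^\star(1)=\frac1{0.145}-\frac1{0.24}>2.7.$$

As $i\to\infty$, the bound in [1, Theorem 1] tends to $\gamma L_\ell\varepsilon_{\mathrm{IME}}/(1-\gamma)=1.9$, where $L_\ell=1$ is the Lipschitz constant of $\ell$. That bound therefore fails. This is why (13) involves the variation of the value function rather than that of the stage cost.

**Example 3 (In case (b), (10) alone is insufficient).** Let $\Omega=\mathcal U=[0,1]$, $f=\hat f=u$, $\gamma=0.9$, $\gamma^\star=0.5$ and $\eta=0.01$. Then $\hat V^\star(x)=x$, case (b) holds, and we may take $\beta^\star(s,k)=2^{-k}s$.

Set $h^0(\eta^n)=\eta^{n-1}$ for $n\ge1$, and $h^0=0$ elsewhere. The values $v_n:=\hat V^0(\eta^n)$ satisfy $v_0=1$ and $v_n=\eta^n+\gamma v_{n-1}$, so $\eta^n\le v_n\le0.91v_{n-1}$. At all other states, $\hat V^0(x)=x$. Thus (6a) holds when $\bar\alpha_V$ is the piecewise linear interpolant of the points $(\eta^n,v_n)$, extended by the identity at $0$ and on $[1,\infty)$.

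For $\delta:=\bar\alpha_V(1/2)<1$, the right side of (10) equals $\ln2/\ln0.9<0$, so (10) allows $i^\star=0$. However, the trajectory of $h^0$ from $\eta^n$ reaches $1$ at time $n$. Since $\beta(\eta^n,n)\to0$ for every $\beta\in\mathcal{KL}$, estimate (8) fails at $i=0$.

## VI. Conclusions

For a fixed prediction model on a compact state set, with exact evaluation and under Assumptions 1 and 2, stability of IPI follows from policy improvement, one dissipation inequality and one averaging step. This proves the model statement of [1, Theorem 2] in a stronger form and gives the corresponding plant estimate, in which a residual is unavoidable. The explicit function $\beta$ is not intended to give a sharp decay rate, and [1] claims none. Stability of the loop in which the least squares estimates keep changing is a separate question that is not addressed here.

## References

[1] Q. Meng, F. Wang, and L. Zhao, "Incremental policy iteration for unknown nonlinear systems with stability and performance guarantees," arXiv:2508.21367, 2025.

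[2] J. de Brusse, M. Granzotto, R. Postoyan, and D. Nešić, "Policy iteration for discrete-time systems with discounted costs: Stability and near-optimality guarantees," arXiv:2403.19007, 2024.

[3] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, no. 5, pp. 546–558, 2005.

[4] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Autom. Control*, vol. 62, no. 6, pp. 2736–2749, 2017.

[5] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz, "Value iteration with stopping criterion: Finite iterations, stability, and near-optimality guarantees," arXiv:2606.23229, 2026.

[6] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

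[7] Z.-P. Jiang and Y. Wang, "A converse Lyapunov theorem for discrete-time systems with disturbances," *Syst. Control Lett.*, vol. 45, no. 1, pp. 49–58, 2002.

[8] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. II, 4th ed. Athena Scientific, 2012.

[9] L. Grüne, "Economic receding horizon control without terminal constraints," *Automatica*, vol. 49, no. 3, pp. 725–734, 2013.
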